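# Off-Policy Evaluation without Coverage: Dimension Replaces Horizon in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for off-policy evaluation avoid the curse of horizon only if their coverage coefficient does. This paper bounds the coefficient itself. Suppose that the log-ratio of the action probabilities of two stationary policies ranges over an interval of length $\tau$. We prove that in every time-homogeneous MDP whose transition kernel has rank $d$, the ratio of their occupancy measures is at most $e^{21d\tau}$, regardless of the horizon, the state space and the mixing time. The exponent is optimal up to a constant. We deduce that, up to polynomial factors in $d$, $e^{\Theta(d\tau)}/\varepsilon^2$ episodes are necessary and sufficient for $\varepsilon$-accurate evaluation in long-horizon linear MDPs. This requires neither a coverage assumption nor knowledge of the behavior policy. Bellman closure alone gives no such guarantee: under closure, $\Omega(H^{2d-3})$ episodes can be necessary at horizon $H$.

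## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a target policy $\pi$, given episodes logged under a behavior policy $\bar\pi$. Small differences between the policies compound along an episode, so the likelihood ratio of whole trajectories is typically exponential in the horizon $H$.

Duan and Wang (2020) showed that with a linear class $\mathcal Q$ closed under the target transition operator, the leading error term is polynomial in $H$ times $\sqrt{1+\chi^2_{\mathcal Q}}$, where

$$1+\chi^2_{\mathcal Q}(\mu^\pi,\mu^{\bar\pi})=\sup_{f\in\mathcal Q}\frac{\mathbb E_{\mu^\pi}[f]^2}{\mathbb E_{\mu^{\bar\pi}}[f^2]}$$

and $\mu^\pi,\mu^{\bar\pi}$ are occupancy distributions. This identifies the relevant quantity but leaves its size open. Occupancies depend on the unknown dynamics and on $H$, so the curse of horizon could reappear inside $\chi^2_{\mathcal Q}$.

We determine when it does, in terms of a quantity that involves only the policies: the length $\tau$ of an interval containing all values of $\log(\pi(a|s)/\bar\pi(a|s))$. For kernels of rank $d$ we prove

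$$1+\chi^2_{\mathcal Q}(\mu^\pi,\mu^{\bar\pi})\le\Big\|\frac{d\mu^\pi}{d\mu^{\bar\pi}}\Big\|_\infty\le e^{21d\tau}\qquad\text{for every }H.$$

However long the episode, the mismatch compounds as if only $O(d)$ decisions had been made.

Our results are as follows.

- **A horizon-free bound on mismatch (Theorem 1).** It needs no known features, and it extends to kernels within a constant factor of rank $d$. For large $\tau$ we find the exact leading exponent, $(d+1)\tau$.
- **Sample complexity without coverage (Theorems 2 and 3).** In linear MDPs, a reweighted regression estimator needs $\mathrm{poly}(d)\,e^{O(d\tau)}/\varepsilon^2$ episodes, with no factor of $\log H$. A lower bound matches the exponent up to a constant.
- **A separation from Bellman closure (Theorem 4).** Under closure alone, with odd $d\ge3$ and $\tau>0$ fixed, the worst-case divergence is $H^{2d-O(1)}$. Every estimator needs $\Omega(H^{2d-3})$ episodes.
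- **Two consequences (Corollary 1 and Theorem 5).** We obtain a horizon-free policy improvement bound and a finite-horizon version of the mismatch bound.

### 1.1 Related Literature

Marginalized importance sampling replaces trajectory ratios by occupancy ratios (Liu et al., 2018; Xie et al., 2019). Recent work refines the coverage coefficient of Duan and Wang (Amortila et al., 2026; Li and Jiang, 2026) or weakens the condition imposed on the ratio (Mehrabi and Wager, 2024). All of these guarantees take coverage as an input.

The closest coverage-free result is due to Dann et al. (2021). They evaluate policies in rank-$d$ MDPs from about $(H/d)^{4d}|\mathcal A|^{3d}/\varepsilon^2$ episodes of uniformly random actions. Their method needs no features and allows deterministic targets. With features and two-sided action overlap, we remove $H$ altogether.

Horizon-free guarantees are known for tabular online learning (Li et al., 2021). Up to logarithms, they are also known for offline learning under coverage (Ren et al., 2021) and for online learning in linear MDPs (Zhang et al., 2024).

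With the number of states in place of the rank, bounds like Theorem 1 are classical. They appear in finite-memory testing (Hellman and Cover, 1970) and in entrywise perturbation theory (O'Cinneide, 1993; see also Thiede et al., 2015). To our knowledge, no bound in terms of rank was known. Our key lemma resembles in purpose the weight lemma of Braverman et al. (2014) for regular branching programs. Our separation uses slow rotations, as did Aaronson and Drucker (2011) to show that quantum automata escape the Hellman–Cover bound.

## 2 Problem and Model

Let $\mathcal S,\mathcal A$ be measurable spaces and $\mathcal X=\mathcal S\times\mathcal A$. At $x=(s,a)$ the system emits a reward in $[0,1]$ with mean $r(x)$, and then terminates or moves to a new state. The joint law of these outcomes depends only on $x$.

The next state follows a sub-probability kernel $p(\cdot|x)$ of mass at most $\gamma=1-1/H$. The missing mass is the probability of termination. We call the MDP *discounted* if the mass always equals $\gamma$. This is the usual discounted model, with episodes of geometric length.

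All policies are stationary. An episode $x_0,\dots,x_{T-1}$ starts from $s_0\sim\xi_0$, and $\eta^\pi$ denotes the law of $x_0$. Write $f^\pi(s)=\int f(s,a)\pi(da|s)$ and define

$$\mathcal P^\pi f(x)=\int f^\pi(s')\,p(ds'|x),\qquad m^\pi(f)=\mathbb E^\pi\sum_{t<T}f(x_t)=\eta^\pi\big((I-\mathcal P^\pi)^{-1}f\big).$$

We call $m^\pi$ the occupancy measure. In a discounted MDP, $\mu^\pi=m^\pi/H$. Let $Q^\pi=(I-\mathcal P^\pi)^{-1}r$, and let $V^\pi(s)$ be its average over $\pi(\cdot|s)$. The goal is to estimate $v^\pi=m^\pi(r)$.

**Assumption 1 (Action overlap).** We have $\pi(da|s)=\rho(s,a)\bar\pi(da|s)$, where $0<\underline\rho\le\rho\le\overline\rho<\infty$. Put $\tau=\log(\overline\rho/\underline\rho)$.

For example, softmax policies whose logits differ by at most $b$ have $\tau\le4b$.

**Assumption 2 (Linear MDP; Jin et al., 2020).** For a known bounded $\phi:\mathcal X\to\mathbb R^d$ and an unknown vector $\psi$ of finite signed measures, $p(\cdot|x)=\phi(x)^\top\psi(\cdot)$. The reward $r$ lies in $\mathcal Q=\{\phi^\top w:w\in\mathbb R^d\}$ and is scaled so that $Q^\pi\le1$.

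**Assumption 3 (Data).** The data are independent complete episodes of $\bar\pi$ started from $\xi_0$. The learner knows $\pi$ and $\xi_0$, but not $\bar\pi$ or $\tau$.

After removing redundant features and changing basis by John's theorem, we may assume that $\|\phi(x)\|_2\le1$ and $\|w\|_2\le\sqrt d\,\|\phi^\top w\|_\infty$.

The mismatch bound needs less than Assumption 2. We say that $p$ is *within a factor $\kappa\ge1$ of rank $d$* if there are finite nonnegative measures $q(\cdot|x)$, spanning a space of dimension at most $d$, such that $q(\cdot|x)\le p(\cdot|x)\le\kappa q(\cdot|x)$ for all $x$.

**Notations.** Throughout, $d\ge1$ and $L=16\kappa d+5$. Functions of the next state equal zero upon termination. The symbols $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change between lines. We write $a\wedge b=\min(a,b)$.

## 3 Horizon-Free Bound on Distributional Mismatch

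The following is our main result. Appendix A contains the proof.

**Theorem 1 (Occupancy comparison).** *Let $p$ be within a factor $\kappa$ of rank $d$. The following hold for every $H$ and $\xi_0$.*

1. *Under Assumption 1,* $\;e^{-L\tau}m^{\bar\pi}\le m^\pi\le e^{L\tau}m^{\bar\pi}$.
2. *If also $\kappa=1$, then $L\tau$ can be replaced by $(d+1)\tau+C_0d$.*
3. *If only $\pi\le\overline\rho\,\bar\pi$ is assumed, then* $\;m^\pi\le\big(e\overline\rho(H+1)\big)^Lm^{\bar\pi}$.

For kernels of rank at most $d$, write

$$\Gamma=\exp\min\{(16d+5)\tau,\ (d+1)\tau+C_0d\}.$$

In the discounted case, Jensen's inequality gives $1+\chi^2_{\mathcal Q}(\mu^\pi,\mu^{\bar\pi})\le\Gamma$ for any class $\mathcal Q$.

**Sharpness.** Take states $0,\dots,d$ and start at $0$. The action *go* advances one state with probability $\gamma$. The action *stop* terminates, as does any action at state $d$. The rank is $d$. Give *go* the odds $\alpha e^\tau$ under $\pi$ and $\alpha$ under $\bar\pi$. As $\alpha\to0$, the occupancy ratio at $(d,\textit{go})$ tends to $e^{(d+1)\tau}$.

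This chain can also be viewed as a time-varying kernel of rank one, so time-homogeneity is necessary.

Two-sided overlap is also necessary. Following Dann et al. (2021), let *go* advance with conditional probability $1/H$ and otherwise stay. If $\pi$ always chooses *go* and $\bar\pi$ is uniform, the ratio grows as $H^{\Omega(d)}$.

**Rank versus latent states.** Theorem 1 does not follow by passing to a finite chain of latent states. On the circle, the densities proportional to $1+\cos(s'-\alpha)$ span three dimensions. No two of them have a bounded ratio, so they cannot all be mixtures of finitely many fixed distributions.

### 3.1 Proof Outline

Interpolate between the policies and differentiate the value of an arbitrary nonnegative reward. The derivative is controlled by $m^\pi(\sigma)$, where

$$\sigma(x)=\mathbb E(Y_x-\mathbb EY_x)_+$$

and $Y_x$ is the value of $Q^\pi$ at the pair following $x$. The law of total variance bounds sums of squared deviations, but loses $\sqrt H$ for absolute deviations. We prove instead that

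$$m^\pi(\sigma)\le(L-1)v^\pi.$$

For a fixed level $\ell$, the Jensen gaps of $y\mapsto y\wedge\ell$ sum along an episode to at most $v^\pi$ in expectation. At each $x$, the gap is at least $\sigma(x)/4$ on an interval of levels. Many disjoint such intervals would produce a matrix of rank at most $d$ with large trace and bounded eigenvalues, which is impossible. Hence $O(\kappa d)$ levels meet all the intervals.

## 4 Finite-Sample Error Bound

With $K$ episodes and our reward scaling, substituting Theorem 1 into the leading term of Duan and Wang's discounted bound gives order $\sqrt{H\Gamma/K}$. Their sample size requirement also involves condition numbers. We remove both dependences by reweighting the regression.

For a transition $(x_t,r_t,s_{t+1})$, define

$$z_t=\big(r_t,\ \phi^\pi(s_{t+1})-\phi(x_t)\big)\in\mathbb R^{d+1}.$$

For $\vartheta=(1,w)$, the number $z_t^\top\vartheta$ is the temporal difference of $\phi^\top w$. Each episode defines a seminorm $W(\vartheta)=\sum_{t<T}|z_t^\top\vartheta|$ on $\mathbb R^{d+1}$.

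**Algorithm 1 (Lewis-weighted evaluation).** The input is $2K$ episodes and $\lambda>0$.

1. From the first $K$ episodes form the norm
$$N(\vartheta)=\Big(\|\vartheta\|_2^2+\frac1K\sum_{k=1}^KW_k(\vartheta)^2\Big)^{1/2},$$
and let $N_*$ be its dual norm.
2. In each remaining episode, keep step $t$ if $\sum_{t'<t}N_*(z_{t'})\le\sqrt K$. Index all kept steps by $i$, and write $\phi_i=\phi(x_i)$.
3. Find an invertible symmetric $\Lambda$ such that $\sum_i\|\Lambda\phi_i\|_2\,g_ig_i^\top$ is an orthogonal projection. Here $g_i=\Lambda\phi_i/\|\Lambda\phi_i\|_2$, with $g_i=0$ if $\phi_i=0$.
4. Output $\widehat v^\pi=\eta^\pi(\phi)^\top\widehat w$, where
$$\widehat w\in\arg\min_w\ \Big\|\frac1K\sum_ig_i\,z_i^\top(1,w)\Big\|_2+\lambda N(1,w).$$

The matrix in step 3 exists for any finite collection of vectors (Lewis, 1978). The numbers $\|\Lambda\phi_i\|_2$ are their $\ell_1$ Lewis weights; see Cohen and Peng (2015) for computation. Step 4 is a convex program. Its first term vanishes at a fixed point of fitted Q-iteration with regression weights $1/\|\Lambda\phi_i\|_2$.

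**Theorem 2 (Upper bound).** *There are absolute constants $C_1,C_2$ with the following property. Under Assumptions 1–3, Algorithm 1 with $\lambda=C_1d^{5/2}/\sqrt K$ satisfies*

$$|\widehat v^\pi-v^\pi|\le\frac{C_2\,d^5\,\Gamma^2}{\sqrt K}$$

*with probability at least $3/4$.*

The median of $O(\log(1/\delta))$ independent runs has confidence $1-\delta$. Appendix B contains the proof.

### 4.1 Proof Outline

The bound on $m^\pi(\sigma)$ and Theorem 1 show that the true parameter has $N$-norm $O(d\Gamma)$, however long the episodes are. The noise in step 4 is at most $\lambda N$, uniformly in the parameter.

Lewis weights then convert the optimality of $\widehat w$ into an $\ell_1$ bound on its Bellman residual over the sample. A leave-one-out argument extends a truncated form of this bound to a fresh episode. Finally, we treat the residual as an extra termination probability. This does not increase the rank, so Theorem 1 transfers the bound to $\pi$.

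## 5 Minimax Lower Bounds

Let $K^*(d,H,\tau,\varepsilon)$ be the least number of episodes with which some estimator is $\varepsilon$-accurate with probability $3/4$ on every instance satisfying Assumptions 1–3. Both lower bounds below use discounted MDPs and hold even if $\bar\pi$ is known. Appendix C contains the proofs.

**Theorem 3 (Minimax sample complexity).** *If $d\ge6$, $H\ge2d^2$ and $0<\varepsilon\le1/(16d)$, then*

$$\frac{e^{(d-4)\tau}}{512\,d^2\varepsilon^2}\le K^*(d,H,\tau,\varepsilon)\le\frac{C\,d^{10}\,\Gamma^4}{\varepsilon^2}.$$

Thus $\log(\varepsilon^2K^*)=\Theta(d\tau)\pm O(\log d)$. In particular, $\mathrm{poly}(d)/\varepsilon^2$ episodes suffice at all horizons exactly when $\tau=O((\log d)/d)$.

Duan and Wang assume only *closure*: $\mathcal Q$ is a linear space containing $\mathbf 1$ and $r$, with $\mathcal P^\pi\mathcal Q\subseteq\mathcal Q$. Their analysis covers linear MDPs and closed classes alike. The two models differ sharply once coverage must be derived.

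**Theorem 4 (Closure does not remove the horizon).** *Consider discounted MDPs with $Q^\pi\le1$ that satisfy Assumptions 1 and 3. Suppose closure holds for a space $\mathcal Q$ of bounded functions of dimension at most $d$.*

1. *Every such instance has $1+\chi^2_{\mathcal Q}(\mu^\pi,\mu^{\bar\pi})\le(4e^\tau)^dH^{2d-1}$.*
2. *For every odd $d\ge3$ and $\tau>0$, there is $c=c(d,\tau)>0$ such that the following holds for $H\ge1/c$ and $0<\varepsilon\le c$. Some instance has $1+\chi^2_{\mathcal Q}\ge cH^{2d-2}$. Moreover, any estimator that is $\varepsilon$-accurate with probability $3/4$ on all such instances needs at least $cH^{2d-3}/\varepsilon^2$ episodes.*

### 5.1 Proof Outline

Theorem 3 hides a coin at the end of a path of length about $d$. The target walks without bias, while the behavior policy drifts away from the coin.

For Theorem 4, the walk takes place on $\mathbb Z$. The behavior policy stays near the origin, and the target travels a distance of order $H$. The function $\sin^{d-1}(s/H)$ is nearly invisible in the data but contributes a constant amount to the target value. Its translates span only $d$ dimensions.

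## 6 A Safe Policy Improvement Bound

Trust-region methods approximate $v^\pi-v^{\bar\pi}$ by $m^{\bar\pi}(\rho A)$, where $A=Q^{\bar\pi}-V^{\bar\pi}$. For small $\tau$, the classical error bound has order $H^2\tau^2\|A\|_\infty$ (Kakade and Langford, 2002; Schulman et al., 2015). Here too the rank can replace the horizon.

**Corollary 1.** *Under the conditions of Theorem 1(1), if $\tau\le1/L$, then*

$$\big|v^\pi-v^{\bar\pi}-m^{\bar\pi}(\rho A)\big|\le8L^2\tau^2\,v^{\bar\pi}.$$

## 7 Extension to Finite-Horizon MDP

In this section $p$ is a probability kernel, and $\mu^\pi_t$ is the law of $x_t$.

**Theorem 5.** *Let $p$ be within a factor $\kappa$ of rank $d$, and let Assumption 1 hold. For integers $H\ge0$ and $H'\ge4L$,*

$$\sum_{t=0}^H\mu_t^\pi\le2\exp\Big(L\tau+\frac{4LH}{H'}\Big)\sum_{t=0}^{H'-1}\mu_t^{\bar\pi}.$$

Duan and Wang's finite-horizon target occupancy gives each step weight at most $2/H$. Taking $H'=H\ge4L$ therefore bounds their $1+\chi^2_{\mathcal Q}$ by $4e^{L(\tau+4)}$. Appendix D proves Corollary 1 and Theorem 5.

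## 8 Summary

Under two-sided action overlap, the rank of a time-homogeneous kernel limits how far policy mismatch can compound. This gives coverage-free evaluation in linear MDPs with a number of episodes independent of the horizon. Bellman closure does not suffice for this conclusion. The best constant in the exponent of Theorem 3 remains open, as does the best constant in Theorem 1 for small $\tau$.

## References

- Aaronson, S. and Drucker, A. Advice coins for classical and quantum computation. *ICALP*, 2011.
- Amortila, P., Huang, A., Krishnamurthy, A. and Jiang, N. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.
- Braverman, M., Rao, A., Raz, R. and Yehudayoff, A. Pseudorandom generators for regular branching programs. *SIAM J. Comput.*, 2014.
- Cohen, M. and Peng, R. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- Dann, C., Mansour, Y., Mohri, M., Sekhari, A. and Sridharan, K. Agnostic reinforcement learning with low-rank MDPs and rich observations. arXiv:2106.11519, 2021.
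- Duan, Y. and Wang, M. Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516, 2020.
- Hellman, M. and Cover, T. Learning with finite memory. *Ann. Math. Statist.*, 1970.
- Jin, C., Yang, Z., Wang, Z. and Jordan, M. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Langberg, M. and Schulman, L. Universal $\varepsilon$-approximators for integrals. *SODA*, 2010.
- Lewis, D. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- Li, X. and Jiang, N. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.
- Li, Y., Wang, R. and Yang, L. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.
- Liu, Q., Li, L., Tang, Z. and Zhou, D. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.
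- Mehrabi, M. and Wager, S. Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201, 2024.
- O'Cinneide, C. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.
- Ren, T., Li, J., Dai, B., Du, S. and Sanghavi, S. Nearly horizon-free offline reinforcement learning. *NeurIPS*, 2021.
- Schulman, J., Levine, S., Moritz, P., Jordan, M. and Abbeel, P. Trust region policy optimization. *ICML*, 2015.
- Thiede, E., Van Koten, B. and Weare, J. Sharp entrywise perturbation bounds for Markov chains. *SIAM J. Matrix Anal. Appl.*, 2015.
- van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Xie, T., Ma, Y. and Wang, Y.-X. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*, 2019.
- Zhang, Z., Lee, J., Chen, Y. and Du, S. Horizon-free regret for linear Markov decision processes. *ICLR*, 2024.

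# Appendices

## A Proof of the Mismatch Bound

### A.1 Few Levels Detect All Fluctuations

Fix a policy $\pi$ and a bounded reward $r\ge0$, which need not be linear. We drop the superscript $\pi$ on $Q,\mathcal P,m,\eta$ and $v$.

Let $Y_x$ be the value of $Q$ at the pair following $x$, with $Y_x=0$ upon termination. Then $\mathbb EY_x=\mathcal PQ(x)$. Define

$$G_x(\ell)=(\mathbb EY_x)\wedge\ell-\mathbb E(Y_x\wedge\ell)=\mathbb E(Y_x-\ell)_+-(\mathbb EY_x-\ell)_+.\tag{A.1}$$

This equals $\mathbb E(\ell-Y_x)_+$ for $\ell\le\mathbb EY_x$ and $\mathbb E(Y_x-\ell)_+$ for $\ell\ge\mathbb EY_x$. Thus $G_x$ is continuous and nonnegative, and vanishes outside $(0,\|Q\|_\infty)$. It increases to its maximum $\sigma(x)$ at $\ell=\mathbb EY_x$ and then decreases.

**Lemma A.1.** *There are $k\le4\kappa d+1$ levels $\ell_1,\dots,\ell_k\ge0$ such that $\sigma(x)\le4\sum_iG_x(\ell_i)$ for all $x$.*

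*Proof.* When $\sigma(x)>0$, let

$$I_x=\{\ell:G_x(\ell)\ge\sigma(x)/4\}.$$

This is a compact subinterval of $(0,\|Q\|_\infty)$ with $\mathbb EY_x$ in its interior. At its endpoints, $G_x=\sigma(x)/4$.

Suppose that $2n$ of these intervals are pairwise disjoint. Order them from left to right and group them into consecutive pairs. The convex hulls $J_1,\dots,J_n$ of the pairs are disjoint.

Let $I_{x_j}$ be the shorter interval in pair $j$, and put $c_j=\mathbb EY_{x_j}$. Let $c_j+h_j$ be the endpoint of $I_{x_j}$ facing its partner, where $h_j$ may be negative. The partner has length at least $|h_j|$, so $c_j+2h_j\in J_j$. Define the tent function

$$\begin{aligned}f_j(y)&=(y-c_j)_+-2(y-c_j-h_j)_++(y-c_j-2h_j)_+\\&=\big(|h_j|-|y-c_j-h_j|\big)_+.\end{aligned}$$

It vanishes outside $J_j$ and at $c_j$. In particular, $f_j(0)=0$ and $f_j(c_i)=0$ for every $i$. By (A.1),

$$b_{ij}:=\mathbb Ef_j(Y_{x_i})=G_{x_i}(c_j)-2G_{x_i}(c_j+h_j)+G_{x_i}(c_j+2h_j).$$

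On the diagonal, $b_{ii}\ge\sigma(x_i)-2\sigma(x_i)/4=\sigma(x_i)/2$.

For $j\ne i$, the function $G_{x_i}$ is monotone on $J_j$, so $b_{ij}$ is at most its variation on $J_j$. These $J_j$ are disjoint and lie outside $I_{x_i}$. The variation of $G_{x_i}$ on each side of $I_{x_i}$ is $\sigma(x_i)/4$. Therefore

$$\sum_{j\ne i}b_{ij}\le\sigma(x_i)/2\le b_{ii}.$$

Now form the $n\times n$ matrix

$$B_{ij}=\frac1{b_{ii}}\int(f_j\circ Q)^\pi(s')\,q(ds'|x_i).$$

Its rank is at most $d$. Since $f_j\ge0$ and $f_j(0)=0$, we have $b_{ij}/\kappa\le b_{ii}B_{ij}\le b_{ij}$. Hence $B$ is nonnegative, its diagonal entries are at least $1/\kappa$, and its row sums are at most $2$. It has at most $d$ nonzero eigenvalues, each of modulus at most $2$. It follows that

$$n/\kappa\le\operatorname{tr}B\le2d.$$

The maximum number $k$ of pairwise disjoint intervals $I_x$ is therefore at most $4\kappa d+1$.

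Any finite subfamily can be met by $k$ points. To see this, repeatedly select the leftmost right endpoint and discard the intervals containing it. The intervals whose endpoints are selected are disjoint.

For each $x$, the $k$-tuples meeting $I_x$ form a closed subset of $[0,\|Q\|_\infty]^k$. By compactness, one tuple meets every $I_x$. ∎

### A.2 Total Absolute Fluctuation

**Lemma A.2.** *We have $m(\sigma)\le(L-1)v$ and $m(\mathcal PQ)\le H(L-1)v$.*

*Proof.* Since $r\ge0$, we have $\mathcal PQ\le Q$. For $\ell\ge0$ this gives

$$G_x(\ell)\le(Q\wedge\ell)(x)-\mathcal P(Q\wedge\ell)(x).$$

The $m$-integral of the right side is $\eta(Q\wedge\ell)\le v$. Lemma A.1 now gives $m(\sigma)\le4(4\kappa d+1)v=(L-1)v$.

Termination has probability at least $1/H$, so $\sigma(x)=\mathbb E(\mathbb EY_x-Y_x)_+\ge\mathcal PQ(x)/H$. This proves the second claim. ∎

### A.3 Proof of Theorem 1, Parts 1 and 3

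Take $r$ to be the indicator of an arbitrary measurable subset of $\mathcal X$. Let $\pi_\theta=(1-\theta)\bar\pi+\theta\pi$, and let $v(\theta)$ be its value. Then $\partial_\theta\pi_\theta=u_\theta\pi_\theta$, where

$$u_\theta=\frac{\rho-1}{1+\theta(\rho-1)}.$$

This function has mean zero under $\pi_\theta(\cdot|s)$ for every $s$. It is increasing in $\rho$, so it lies between its values $\underline u\le0\le\overline u$ at $\underline\rho$ and $\overline\rho$. Moreover,

$$\overline u-\underline u=\frac d{d\theta}\log t(\theta),\qquad t(\theta)=\frac{1+\theta(\overline\rho-1)}{1+\theta(\underline\rho-1)}.$$

The operator $\mathcal P_\theta$ is affine in $\theta$ and has norm at most $\gamma<1$. Differentiating its resolvent gives

$$v'(\theta)=\eta_\theta(u_\theta Q_\theta)+m_\theta\big(\mathcal P_\theta(u_\theta Q_\theta)\big).\tag{A.2}$$

The first term has absolute value at most $(\overline u-\underline u)v(\theta)$.

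For the second term, let $U$ be the value of $u_\theta$ at the pair following $x$, with $U=0$ upon termination. Since $\mathbb EU=0$,

$$|\mathcal P_\theta(u_\theta Q_\theta)(x)|=|\mathbb E[U(Y_x-\mathbb EY_x)]|\le(\overline u-\underline u)\sigma_\theta(x).$$

Here we used that the positive and negative parts of $Y_x-\mathbb EY_x$ both have mean $\sigma_\theta(x)$. Lemma A.2, applied to $\pi_\theta$, yields

$$|v'(\theta)|\le L\,v(\theta)\frac d{d\theta}\log t(\theta).\tag{A.3}$$

Since $t(0)=1$ and $t(1)=e^\tau$, Grönwall's inequality proves part 1.

For part 3, set $\underline\rho=0$ and $\theta_0=H/(H+1)$. Integrating (A.3) up to $\theta_0$ gives $v(\theta_0)\le(\overline\rho(H+1))^Lv(0)$. On $[\theta_0,1)$ we have $u_\theta\le1/\theta_0$. Thus (A.2) and Lemma A.2 give

$$v'\le\frac{1+H(L-1)}{\theta_0}\,v\le L(H+1)v.$$

Hence $v(1)\le e^Lv(\theta_0)$. ∎

### A.4 Proof of Theorem 1, Part 2

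By part 1, we may assume that $\tau>1$ and $v(\theta)>0$ for all $\theta$. Write $p=\phi^\top\psi$ with at most $d$ linearly independent bounded features. Then

$$v(\theta)=\eta_\theta(r)+\eta_\theta(\phi)^\top\Big(I-\int\psi(ds)\,\phi^{\pi_\theta}(s)^\top\Big)^{-1}\int\psi(ds)\,r^{\pi_\theta}(s).$$

The inverse exists because the matrix represents $I-\mathcal P_\theta$ on the feature span. Every integral is affine in $\theta$. By Cramer's rule, $v$ is a ratio of polynomials of degree at most $d+1$ in $\theta$. The same holds in $t$, which is a Möbius transform of $\theta$. Thus

$$v=c\,\frac{\prod_i(t-\zeta_i)}{\prod_j(t-\zeta_j')},$$

with at most $d+1$ complex roots in each product.

Let $F(y)$ be $\log v$ at $t=e^y$. By (A.3), $F$ is $L$-Lipschitz on $[0,\tau]$.

Uniformly in $y\in\mathbb R$ and $\zeta\in\mathbb C$,

$$\int_0^1\log|e^{y+w}-\zeta|\,dw=\max(y,\log|\zeta|)+O(1).$$

Indeed, scaling reduces this to $y=0$. There the difference is continuous in $\zeta$ and tends to zero at infinity.

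Consequently, on $[0,\tau-1]$, the average $\int_0^1F(y+w)\,dw$ is within $O(d)$ of a piecewise linear function with slopes in $[-(d+1),d+1]$. At $y=0$ and $y=\tau-1$, this average is within $L$ of $F(0)$ and $F(\tau)$, respectively. Therefore $|F(\tau)-F(0)|\le(d+1)\tau+O(d)$. ∎

## B Proof of the Finite-Sample Upper Bound

Here $\kappa=1$ and $D=d+1$. Write $Q^\pi=\phi^\top w^\pi$ and $\vartheta^\pi=(1,w^\pi)$.

### B.1 Preliminaries

The first lemma is a form of the total sensitivity bound (cf. Langberg and Schulman, 2010).

**Lemma B.1.** *Let $A_0,\dots,A_K$ be i.i.d. random seminorms on $\mathbb R^n$, and let $b\in\{1,2\}$. With $0/0=0$, put*

$$S_k=\sup_y\frac{A_k(y)^b}{\sum_{j=0}^KA_j(y)^b}.$$

*Then $\mathbb ES_0\le n/(K+1)$.*

*Proof.* By symmetry it suffices to show that $\sum_kS_k\le n$. If $S_k>0$, choose a maximizer $y_k$ with $\sum_jA_j(y_k)^b=1$. Otherwise put $y_k=0$. Choose linear functionals $l_k$ with $|l_k|\le A_k$ and $l_k(y_k)=A_k(y_k)$.

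The matrix $B_{jk}=l_j(y_k)$ has rank at most $n$. Its columns have $\ell_b$ norm at most one, and $B_{kk}^b=S_k$.

If $b=1$, its spectral radius is at most one, so $\operatorname{tr}B\le n$. If $b=2$, let $\Pi$ be the orthogonal projection onto its column space. Then $B_{kk}^2\le\Pi_{kk}$ by Cauchy–Schwarz, and $\operatorname{tr}\Pi\le n$. ∎

**Lemma B.2 (Transfer of a truncated residual).** *Let $F>0$, $\|f\|_\infty\le F$ and $\Delta=\mathcal P^\pi f-f$. Then*

$$|\eta^\pi(f)|\le\frac32\,\Gamma\;\mathbb E^{\bar\pi}\Big[2F\wedge\sum_{t<T}|\Delta(x_t)|\Big].$$

*Proof.* Put $h=|\Delta|/(2F)\in[0,1]$. The kernel $\tilde p(\cdot|x)=(1-h(x))p(\cdot|x)$ has rank at most $d$. Its transition operator satisfies

$$|f-\tilde{\mathcal P}^\pi f|=|-\Delta+h\,\mathcal P^\pi f|\le3Fh.$$

Applying Theorem 1 to $\tilde p$ gives

$$|\eta^\pi(f)|=|\tilde m^\pi(f-\tilde{\mathcal P}^\pi f)|\le3F\,\Gamma\,\tilde m^{\bar\pi}(h).$$

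Finally,

$$\tilde m^{\bar\pi}(h)=\mathbb E^{\bar\pi}\sum_{t<T}h(x_t)\prod_{t'<t}(1-h(x_{t'}))\le\mathbb E^{\bar\pi}\Big[1\wedge\sum_{t<T}h(x_t)\Big].\qquad∎$$

**Lemma B.3.** $\;\mathbb EN(\vartheta^\pi)^2\le Cd^2\Gamma^2$.

*Proof.* Let $\delta_t=z_t^\top\vartheta^\pi=r_t+V^\pi(s_{t+1})-Q^\pi(x_t)$, so that $|\delta_t|\le2$. We have $\mathbb E[|r_t-r(x)|\mid x_t=x]\le2r(x)$. Also, $V^\pi(s_{t+1})$ is a conditional expectation of $Y_x$. Jensen's inequality therefore gives

$$\mathbb E[|\delta_t|\mid x_t=x]\le2r(x)+2\sigma(x),$$

where $\sigma$ is defined from $Q^\pi$.

By Lemma A.2 and Theorem 1, for every initial distribution,

$$\mathbb E^{\bar\pi}\sum_t|\delta_t|\le2\Gamma\,m^\pi(r+\sigma)\le2L\Gamma=:\beta.$$

Expanding the square and using the Markov property at $s_{t+1}$ gives $\mathbb EW(\vartheta^\pi)^2\le2\beta+2\beta^2$. The claim follows because $\|\vartheta^\pi\|_2^2\le1+d$. ∎

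### B.2 Truncation and Noise

Define

$$\zeta_t=z_t-\mathbb E[z_t|x_t],\qquad\Xi(\vartheta)=\frac1K\sum_ig_i\,\zeta_i^\top\vartheta.$$

Let $p_{\rm cut}$ be the probability, given the first $K$ episodes, that step 2 drops some step of a fresh episode.

**Lemma B.4.** *We have*

$$\mathbb Ep_{\rm cut}\le\frac{2D^3}K,\qquad\mathbb E\sup_{N(\vartheta)\le1}\|\Xi(\vartheta)\|_2\le\frac{C_3d^{5/2}}{\sqrt K}.$$

*Proof.* For a fresh episode, let $R=\sup_{N(\vartheta)\le1}W(\vartheta)$. Apply Lemma B.1 with $b=2$ to this episode and the first $K$. Since $S_0\ge R^2/(R^2+K)$,

$$\mathbb E[R^2\wedge K]\le2K\,\mathbb ES_0\le2D.\tag{B.1}$$

Now condition on the first $K$ episodes. Choose an Auerbach basis $b_1,\dots,b_D$ of $N$. This means that $N(b_j)=1$ and every $\vartheta$ has coordinates bounded by $N(\vartheta)$ in absolute value.

*Truncation.* We have $N_*(z)\le\sum_j|z^\top b_j|$, so $\sum_tN_*(z_t)\le DR$. A step is therefore dropped only if $R>\sqrt K/D$. Markov's inequality and (B.1) prove the first claim.

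*An envelope for the noise.* Fix $j$. Put $y_t=|z_t^\top b_j|$ if step $t$ occurs and is kept, and $y_t=0$ otherwise. Let $c_t$ be its conditional mean given the history through $x_t$. Whether step $t$ occurs and is kept is determined by that history.

Since $N_*(z_t)\le\|z_t\|_2\le3$, we have $\sum_ty_t\le(R\wedge\sqrt K)+3$. Also,

$$\mathbb E\Big(\sum_tc_t\Big)^2\le2\,\mathbb E\sum_tc_t\sum_{t'\le t}c_{t'}=2\,\mathbb E\sum_ty_t\sum_{t'\le t}c_{t'}\le2\,\mathbb E\Big[\sum_ty_t\sum_tc_t\Big].$$

All these moments are finite, because $T$ has geometric tails. Hence $\|\sum_tc_t\|_{L_2}\le2\|\sum_ty_t\|_{L_2}$. The variable $F_j=\sum_{t\text{ kept}}|\zeta_t^\top b_j|$ is at most $\sum_t(y_t+c_t)$, so

$$\|F_j\|_{L_2}\le3\|R\wedge\sqrt K\|_{L_2}+9.\tag{B.2}$$

*Uniformity over the weights.* Let $\mathcal G$ consist of the functions

$$g(x)=\frac{c^\top\Lambda\phi(x)}{\|\Lambda\phi(x)\|_2},$$

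where $\Lambda$ is invertible and $\|c\|_2=1$, with value zero when $\phi(x)=0$. These functions are bounded by one and pointwise continuous in the parameters, so the suprema below are measurable.

Whether $y<g(x)$ is determined by the signs of

$$y,\qquad c^\top\Lambda\phi(x),\qquad(c^\top\Lambda\phi(x))^2-y^2\|\Lambda\phi(x)\|_2^2.$$

Each of these ranges within a vector space of functions of $(x,y)$ of dimension $O(d^2)$. Hence $\mathcal G$ has VC-subgraph dimension $O(d^2)$. Under any probability measure, its $L_2$ covering number at radius $\epsilon<1$ is thus at most $(C/\epsilon)^{Cd^2}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

The episode statistic $Z_g=\sum_{t\text{ kept}}g(x_t)\zeta_t^\top b_j$ has mean zero and envelope $F_j$. For any finitely supported law $\mathbb Q$ on episodes, Cauchy–Schwarz gives

$$\mathbb E_{\mathbb Q}(Z_g-Z_{g'})^2\le\mathbb E_{\mathbb Q}\Big[F_j\sum_{t\text{ kept}}|\zeta_t^\top b_j|\,(g-g')^2(x_t)\Big]=\mathbb E_{\mathbb Q}[F_j^2]\,\|g-g'\|^2_{L_2(\mathbb Q')}.$$

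Here $\mathbb Q'$ is a probability measure on $\mathcal X$ that does not depend on $g,g'$. So the same covering bound holds for $\{Z_g\}$ at radius $\epsilon\|F_j\|_{L_2(\mathbb Q)}$.

The uniform entropy inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1), applied to the last $K$ episodes, yields

$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1K\sum_kZ_{g,k}\Big|\le\frac{C\|F_j\|_{L_2}}{\sqrt K}\int_0^1\sqrt{1+Cd^2\log(C/\epsilon)}\,d\epsilon\le\frac{Cd\,\|F_j\|_{L_2}}{\sqrt K}.$$

This supremum dominates $\|\Xi(b_j)\|_2$, although $\Lambda$ depends on the data. Finally,

$$\sup_{N(\vartheta)\le1}\|\Xi(\vartheta)\|_2\le\sum_{j=1}^D\|\Xi(b_j)\|_2.$$

Apply (B.2), average over the first $K$ episodes, and use Jensen's inequality with (B.1). ∎

### B.3 Proof of Theorem 2

For each of the last $K$ episodes, let $A_k(u)=\sum_{t\text{ kept}}|\phi(x_t)^\top u|$. Define $A_0$ in the same way from a fresh episode. Given the first half of the data, these seminorms are i.i.d.

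Let $S_0$ be as in Lemma B.1 with $b=1$, and let $\bar S$ be its conditional mean given all the data. Put $\omega=N(\vartheta^\pi)$ and $C_1=16C_3$.

By Lemmas B.1, B.3 and B.4 and Markov's inequality, each of the following fails with probability at most $1/16$:

$$\|\Xi(\cdot)\|_2\le\lambda N(\cdot),\qquad\omega\le Cd\Gamma,\qquad\bar S\le\frac{16d}K,\qquad p_{\rm cut}\le\frac{32D^3}K.$$

Assume that all four hold.

*Optimality.* The Bellman equation gives $\mathbb E[z_t^\top\vartheta^\pi|x_t]=0$. The objective at $w^\pi$, and hence at $\widehat w$, is therefore at most $2\lambda\omega$. In particular, $N(1,\widehat w)\le2\omega$. The function $f=\phi^\top(\widehat w-w^\pi)$ thus satisfies $\|f\|_\infty\le3\omega$.

Its residual $\Delta=\mathcal P^\pi f-f$ equals $\phi^\top u$ for some $u$, by Assumption 2. It is also the conditional mean of the temporal difference at the fixed parameter value $\widehat w$. Subtracting the noise gives

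$$\Big\|\frac1K\sum_ig_i\phi_i^\top u\Big\|_2\le\Big\|\frac1K\sum_ig_iz_i^\top(1,\widehat w)\Big\|_2+\lambda N(1,\widehat w)\le2\lambda\omega.$$

*The residual on the sample.* Let $a_i=\|\Lambda\phi_i\|_2$, $\Pi=\sum_ia_ig_ig_i^\top$ and $y=\Lambda^{-1}u$. Then $\phi_i^\top u=a_ig_i^\top y$, so $\sum_ig_i\phi_i^\top u=\Pi y$. Also $\sum_ia_i=\operatorname{tr}\Pi\le d$. By Cauchy–Schwarz,

$$\Sigma:=\sum_{k=1}^KA_k(u)=\sum_ia_i|g_i^\top y|\le\sqrt d\,\|\Pi y\|_2\le2\sqrt d\,K\lambda\omega.$$

*The residual on a fresh episode.* The map $a\mapsto a/(a+\Sigma)$ is nondecreasing. The definition of $S_0$ therefore gives

$$A_0(u)\wedge6\omega\le S_0(6\omega+\Sigma).$$

Average over the fresh episode and account for dropped steps. This yields

$$\mathbb E^{\bar\pi}\Big[6\omega\wedge\sum_{t<T}|\Delta(x_t)|\Big]\le\bar S(6\omega+\Sigma)+6\omega\,p_{\rm cut}\le C\omega\Big(d^{3/2}\lambda+\frac{d^3}K\Big)\le\frac{C\omega d^4}{\sqrt K}.$$

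Since $\widehat v^\pi-v^\pi=\eta^\pi(f)$ and $\omega\le Cd\Gamma$, Lemma B.2 with $F=3\omega$ completes the proof. ∎

## C Proofs of the Lower Bounds

We use two standard facts. First, suppose two instances have values at least $4\varepsilon$ apart. An estimator that is $\varepsilon$-accurate with probability $3/4$ on both forces their data laws to have total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is then at least $1/2$. Second,

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+y)\,\|\,\mathrm{Ber}(\tfrac12-y)\big)\le16y^2\qquad\text{for }0\le y\le\tfrac14.$$

In the constructions below, transitions are described conditionally on survival, which has probability $\gamma$.

### C.1 Proof of Theorem 3

The upper bound follows from Theorem 2.

For the lower bound, let $n=d-3$. The states are $0,\dots,n$ and $\star$, the actions are $\pm1$, and $s_0=1$.

- From $1\le s<n$, action $a$ leads to $s+a$.
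- From $n$, the next state is $\star$ with probability $\frac12\pm\alpha$ and $0$ otherwise. The sign distinguishes the two instances, and $\alpha=4n\varepsilon\le1/4$.
- States $0$ and $\star$ are absorbing. The reward is $1/H$ at $\star$ and zero elsewhere.

There are $n+3=d$ distinct transition laws. The indicators of which law applies form a feature map satisfying Assumption 2 in both instances.

Let $\pi$ be uniform, and let $\bar\pi(-1|s)/\bar\pi(+1|s)=e^\tau$. Then Assumption 1 holds.

Without termination, the walk of $\pi$ leaves $\{1,\dots,n-1\}$ at a time $J$ with $\mathbb EJ=n-1$. It exits at $n$ with probability $1/n$. Since $V^\pi(\star)=1$, the two values differ by

$$2\alpha\,\mathbb E\big[\gamma^{J+1}\mathbf 1\{s_J=n\}\big]\ge2\alpha\Big(\frac1n-\frac nH\Big)\ge\frac\alpha n=4\varepsilon.$$

An episode of $\bar\pi$ visits $n$ at most once. By the gambler's ruin formula, it does so with probability at most $1/\sum_{j=0}^{n-1}e^{j\tau}\le e^{-(n-1)\tau}$.

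The KL divergence of $K$ episodes is therefore at most $256Kn^2\varepsilon^2e^{-(n-1)\tau}$. Requiring this to be at least $1/2$ proves the claim. ∎

### C.2 Proof of Theorem 4

**Part 1.** We use a Cayley–Hamilton argument, as Dann et al. (2021) do. The eigenvalues $\lambda_i$ of $\mathcal P^\pi$ on $\mathcal Q$ have modulus at most $\gamma$. Put

$$\Pi_j=\prod_{i\le j}\frac{\mathcal P^\pi-\lambda_i}{1-\lambda_i}.$$

Then $\Pi_0=I$, $\Pi_{\dim\mathcal Q}=0$ and $\Pi_j-\Pi_{j+1}=(I-\mathcal P^\pi)\Pi_j/(1-\lambda_{j+1})$. Summing gives, on $\mathcal Q$,

$$(I-\mathcal P^\pi)^{-1}=\sum_{j<\dim\mathcal Q}\frac{\Pi_j}{1-\lambda_{j+1}}.$$

This is a polynomial in $\mathcal P^\pi$ of degree less than $d$. The absolute values of its coefficients sum to at most $(2H)^d$.

For $t<d$, Jensen's inequality and a change of measure over $t+1$ actions give

$$\big|\eta^\pi((\mathcal P^\pi)^tf)\big|^2\le e^{d\tau}m^{\bar\pi}(f^2).$$

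Thus $m^\pi(f)^2\le(2H)^{2d}e^{d\tau}m^{\bar\pi}(f^2)$ for $f\in\mathcal Q$. Normalizing both measures by $H$ proves part 1.

**Part 2.** Let $n=d-1$, which is even, and let $\beta=\tanh(\tau/4)$. Take $\mathcal S=\mathbb Z$, $\mathcal A=\{\pm1\}$, $s_0=0$ and $s'=s+a$.

The target chooses $+1$ with probability $(1+\beta)/2$ in every state. The behavior policy steps toward the origin with that probability, and is uniform at the origin. The action ratio lies in $[e^{-\tau/2},e^{\tau/2}]$.

Let $\mathcal Q$ consist of the homogeneous polynomials of degree $n$ in $\sin((s+a)/H)$ and $\cos((s+a)/H)$. It has dimension at most $d$ and contains $\mathbf 1$. It is invariant under translations of $s+a$, and hence under $\mathcal P^\pi$. Put

$$f(s,a)=\sin^n\big((s+a)/H\big)\in[0,1].$$

Without termination, the behavior walk has the invariant measure

$$\nu(0)=1,\qquad\nu(s)=\frac{e^{-\tau(|s|-1)/2}}{1+\beta}\quad(s\ne0).$$

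Its initial law is dominated by $\nu$, so its law at every time is too. Therefore

$$\mu^{\bar\pi}(f^2)\le MH^{-2n},\qquad M=\sum_ss^{2n}\nu(s)<\infty.$$

Next let $J_H=\mu^\pi(f)$. Then $J_H=\mathbb E\sin^n(s_G/H)$, where $(s_t)$ is the target walk without termination and $G\ge1$ is an independent geometric variable with mean $H$. By the law of large numbers, $s_G/H$ converges in distribution to $\beta$ times a standard exponential variable. Hence

$$J_H\longrightarrow\int_0^\infty e^{-y}\sin^n(\beta y)\,dy>0.$$

For large $H$, this gives $1+\chi^2_{\mathcal Q}\ge J_H^2H^{2n}/M\ge cH^{2d-2}$.

Finally, let the reward be $1/H$ times a Bernoulli variable with mean $\frac12\pm\alpha f(x)$, independent of the transition. Take $\alpha=2\varepsilon/J_H$, which is at most $1/4$ for small $\varepsilon$. Both instances satisfy closure, and their values are $\frac12\pm2\varepsilon$.

The KL divergence of $K$ episodes is at most

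$$16K\alpha^2m^{\bar\pi}(f^2)\le\frac{64KM\varepsilon^2H^{1-2n}}{J_H^2}.$$

It follows that $K\ge cH^{2d-3}/\varepsilon^2$. ∎

## D Proofs for Sections 6 and 7

**Proof of Corollary 1.** Let $n^\pi$ be the state marginal of $m^\pi$. The Bellman equations give $v^\pi-v^{\bar\pi}=m^\pi(A)$. Since $A$ has mean zero under $\bar\pi(\cdot|s)$,

$$v^\pi-v^{\bar\pi}-m^{\bar\pi}(\rho A)=\int(n^\pi-n^{\bar\pi})(ds)\int(\rho-1)A\,\bar\pi(da|s).$$

By Theorem 1, the absolute value is at most $(e^{L\tau}-1)(e^\tau-1)\,m^{\bar\pi}(|A|)$.

Define $Y_x$ and $\sigma$ using $\bar\pi$. Then

$$\mathcal P^{\bar\pi}|A|(x)=\mathbb E\big|Y_x-\mathbb E[Y_x|s']\big|\le2\,\mathbb E|Y_x-\mathbb EY_x|=4\sigma(x).$$

Also $\eta^{\bar\pi}(|A|)\le2v^{\bar\pi}$. Lemma A.2 therefore gives $m^{\bar\pi}(|A|)\le4Lv^{\bar\pi}$. For $\tau\le1/L\le1/21$ we have $(e^{L\tau}-1)(e^\tau-1)\le2L\tau^2$, which proves the claim. ∎

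**Proof of Theorem 5.** Consider the discounted MDP with kernel $\gamma p$, where $\gamma=1-2L/H'\ge1/2$. Its horizon is $H'/(2L)$.

Fix a measurable set $B\subseteq\mathcal X$ and let $c_t=\gamma^t\mu_t^{\bar\pi}(B)$. The second claim of Lemma A.2, with $r=\mathbf 1_B$, gives

$$\sum_tt\,c_t=m^{\bar\pi}(\mathcal P^{\bar\pi}Q^{\bar\pi})\le\frac{H'}2\sum_tc_t.$$

The terms with $t\ge H'$ therefore contribute at most half of $\sum_tc_t=m^{\bar\pi}(B)$. By Theorem 1 and $\gamma^{-H}\le e^{4LH/H'}$,

$$\sum_{t\le H}\mu_t^\pi(B)\le\gamma^{-H}m^\pi(B)\le e^{4LH/H'+L\tau}m^{\bar\pi}(B)\le2e^{4LH/H'+L\tau}\sum_{t<H'}\mu_t^{\bar\pi}(B).\qquad∎$$
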